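# The Value of a Population: Optimal Regret Exponents for Time-Varying Kernel Bandits with Noisy Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-Based Bandits (PB2) treats online hyperparameter optimization as a time-varying bandit whose reward is the increase in a model's score. Its analysis puts independent noise on each increase. When the noise comes from evaluating the model, it belongs on the score itself, and we show that this changes what a population is worth.

We assume additive rewards in the unit ball of a Matérn or squared exponential (SE) kernel, independent Gaussian evaluation errors, and a known variation budget $1\le V\le T$ over $T$ rounds. We determine the exponents of the minimax regret of the returned model, jointly in $\omega=V/T$ and the population size $B$, over a range that includes every $B\le\omega^{-2}$.

For the SE kernel, the regret per round is $\omega^{1/2}$ with one agent and $(\omega^3/B)^{1/5}$ with $B\ge2$, up to an arbitrarily small change of exponent. For Matérn smoothness $\nu$ in dimension $d$, a second agent improves the exponent of $\omega$ exactly when $\nu>d/4$ and $\nu\ne5d/2$. No larger fixed population improves it again. The lower bounds allow arbitrary weight copying, while the algorithms use none.

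## 1 Introduction

Population Based Training (PBT, [2]) trains several models side by side, changes their hyperparameters as it goes, and lets one model take over the weights of another. Parker-Holder, Nguyen and Roberts [1] gave this procedure a theory. In their PB2 algorithm, the improvement in score over a training interval is the reward of a time-varying bandit, so that small regret means a good final model. Their aim was to make the method work with few agents.

This leaves a basic question. How well can $B$ agents follow the best hyperparameter schedule in a single run, and what can several agents do that one cannot?

The answer depends on where the noise enters. An improvement is computed by subtracting two evaluations of a model. If the evaluations have independent errors, then consecutive improvements share an error with opposite signs, and the errors cancel in sums. The analysis in [1] takes them to be independent.

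With independent errors and drift $\omega$ per round, the optimal regret per round for one agent is $\omega^{\nu/(3\nu+d)}$ for Matérn kernels and $\omega^{1/3}$ for the SE kernel, up to logarithms [5, 6]. No fixed population improves these exponents (Appendix A.3).

We solve the problem with the noise on the scores, for additive rewards with bounded kernel norm and bounded variation. A score keeps a record of every past reward, so it can reveal very small differences. A lone agent cannot fully use this record, because drift also accumulates in its score. Two agents training at the same time can cancel the drift by subtraction.

Our main result, Theorem 2, gives matching upper and lower exponents for every Matérn smoothness, every dimension and every $B\le\omega^{-2-d/\nu}$. It also covers the SE kernel for $B\le\omega^{-2}$. Theorem 3 removes the need to know the amount of drift, at the cost of a factor $T^\varepsilon$, once the population exceeds a constant depending on $\varepsilon$.

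## 2 Problem Statement

Hyperparameters lie in $\mathcal D=[0,1]^d$. The kernel $k$ satisfies $k(x,x)=1$ and is either Matérn with smoothness $\nu>0$ or SE. We put
$$p=d/\nu\quad\text{(Matérn)},\qquad p=0\quad\text{(SE)}.$$
Let $\mathcal H_1$ be the unit ball of its reproducing kernel Hilbert space (RKHS) on $\mathcal D$. Its members are bounded by 1.

Reward functions $f_1,\dots,f_T\in\mathcal H_1$ are fixed in advance and unknown. For an interval $I$ of rounds, let
$$v(I)=\sum_{t:\ t,t+1\in I}\|f_{t+1}-f_t\|_\infty .$$
We assume $v([1,T])\le V$, where $1\le V\le T$, and write $\omega=V/T$. This is the standard variation budget [5, 7]. It replaces the Gaussian process prior of [1].

There are $B$ agents, with initial scores $F_0^b=0$. In round $t$, the algorithm uses earlier observations and its own randomness to choose, for each agent $b$, a parent $a$ and a point $x_t^b\in\mathcal D$. Choosing $a\ne b$ means copying weights. The new score and its evaluation are
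$$F_t^b=F_{t-1}^{a}+f_t(x_t^b),\qquad Y_t^b=F_t^b+\xi_t^b .$$
The errors $\xi_t^b\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$ is fixed. Only the $Y_t^b$ are observed.

After round $T$ the algorithm returns an agent $\hat b$. Its **regret** is its shortfall against the best schedule,
$$R_T=\sum_{t=1}^T\max_x f_t(x)-F_T^{\hat b}.$$
Following parents backwards defines the *lineage* of an agent. As in [1, Lemma 1], $R_T$ is the sum of the nonnegative instantaneous regrets along the returned lineage. We study the minimax regret per round,
$$\mathcal R(T,V,B)=\frac1T\inf_{\text{algorithms}}\ \sup_{(f_t)}\ \mathbb E R_T .$$
Positive constants $c,C$ may change between lines. They depend only on $d$, $\sigma$, the kernel and an exponent tolerance $\varepsilon$.

## 3 Paired Population Bandits

### 3.1 Measuring a Time-Varying Function with Parallel Agents

If two agents play the same point, the difference of their scores stays constant, however the rewards drift. We can therefore measure that difference accurately, let the agents play two different lists of points, and measure it again. This gives one accurate reading of a long signed sum of rewards.

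We choose the sums to form a random sketch of the local irregularities of $f_t$. An agent can play a point only a whole number of times, so the sums need integer coefficients. They must also use only points that are still candidates for the optimum, and these may form an arbitrary set. Lemma 4 meets both requirements.

The time needed to reach accuracy $\eta$ is governed by
$$
\begin{aligned}
w_1(\eta)&=\max\Big\{\eta^{-p},\ \eta^{-\frac23-\frac{5p}6},\ \eta^{-\frac23-\frac{2p}{p+2}}\Big\},\\
w_B(\eta)&=\max\Big\{\frac{\eta^{-p}}B,\ \Big(\frac{\eta^{-1-p}}{B}\Big)^{2/3},\ \frac{\eta^{-\frac23-\frac{2p}{p+2}}}B,\ \Big(\frac{\eta^{-2-p}}B\Big)^{1/3}\Big\}\qquad(B\ge2).
\end{aligned}\tag{1}
$$
Write $\operatorname{osc}_A g=\max_Ag-\min_Ag$.

**Lemma 1.** *Let the kernel be Matérn and let $\varepsilon>0$. There is $C\ge1$ with the following property. Let $B\ge1$, let $0<\Delta\le\eta\le1$, put $\kappa=C\Delta^{-\varepsilon}$, and let $A\subset\mathcal D$ be finite and nonempty. There is a procedure $\mathrm{Estimate}(A,\eta)$ for $B$ agents that plays only points of $A$, never copies, and lasts at most $\kappa(1+w_B(\eta))$ rounds. With probability at least $1-\Delta$, its output $\hat f$ satisfies*
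$$\operatorname{osc}_A(\hat f-f_t)\le\kappa\,(\eta+v(I))$$
*for every interval $I$ containing the run and every $t\in I$.*

### 3.2 Algorithm and Convergence Guarantee

An estimate of accuracy $\delta$ stays useful for about $\delta/\omega$ rounds. Let $\bar\Delta_B$ be the solution of $\delta=\omega\,w_B(\delta)$. A lone agent must also pay for its own exploration, so we set $\Delta_1=\max\{\bar\Delta_1,\sqrt\omega\}$, and $\Delta_B=\bar\Delta_B$ for $B\ge2$. Explicitly,
$$
\begin{aligned}
\Delta_1&=\max\Big\{\omega^{\frac1{1+p}},\ \omega^{\frac6{10+5p}},\ \omega^{\frac12}\Big\},\\
\Delta_B&=\max\Big\{\Big(\frac\omega B\Big)^{\frac1{1+p}},\ \Big(\frac{\omega^3}{B^2}\Big)^{\frac1{5+2p}},\ \Big(\frac\omega B\Big)^{\frac{6+3p}{10+11p}},\ \Big(\frac{\omega^3}B\Big)^{\frac1{5+p}}\Big\}\qquad(B\ge2).
\end{aligned}\tag{2}
$$
When $B\le\omega^{-2-p}$, we have $\omega\le\bar\Delta_B\le\Delta_B\le1$.

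> **Algorithm 1: Paired Population Bandits** (Matérn kernel)
>
> **Initialize:** Set $\Delta=\Delta_B$ and take $\kappa$ from Lemma 1. Choose a finite grid $A_0$ with $\max_{A_0}f\ge\max_{\mathcal D}f-\Delta$ for all $f\in\mathcal H_1$.
>
> **Reserve mode** ($B\ge3$, or $B=2$ and $p\le2/5$). Use blocks of length $H=\lceil\kappa(1+w_{B-1}(\Delta))\rceil$. In each block:
> 1. Agents $2,\dots,B$ run $\mathrm{Estimate}(A_0,\Delta)$.
> 2. Agent 1 plays a maximizer of the previous block's estimate, or any point in the first block.
>
> **Elimination mode** ($B=1$, or $B=2$ and $p>2/5$). Restart every $H=\lceil\Delta/\omega\rceil$ rounds, abandoning unfinished work. For $i=0,1,\dots$, while $\eta_i=2^{-i}\ge\Delta$:
> 1. All agents run $\mathrm{Estimate}(A_i,\eta_i)$ and obtain $\hat f$.
> 2. Set $A_{i+1}=\{x\in A_i:\hat f(x)\ge\max_{A_i}\hat f-2\kappa\eta_i\}$.
>
> Then play a surviving point until the restart.
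>
> **Return** agent 1.

The grid exists because $\mathcal H_1$ is equicontinuous. For the SE kernel, we run the algorithm with a small $p>0$.

**Theorem 2.** *In the model of Section 2, for every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all $1\le V\le T$ and $1\le B\le\omega^{-2-p}$,*
$$c\,\Delta_B^{1+\varepsilon}\ \le\ \mathcal R(T,V,B)\ \le\ C\,\Delta_B^{1-\varepsilon}.$$
*The upper bound is attained by Algorithm 1, which knows $V$ and never copies weights. The lower bound holds for all algorithms, including those that copy.*

For fixed $B$, the regret per round is thus $\omega^{\alpha+o(1)}$ as $\omega\to0$, with the following exponents $\alpha$. Larger is better.

| Kernel | One agent | Any fixed $B\ge2$ |
|---|---|---|
| $\nu\le d/4$ | $\frac{\nu}{\nu+d}$ | $\frac{\nu}{\nu+d}$ |
| $d/4\le\nu\le d/2$ | $\frac{6\nu}{10\nu+5d}$ | $\frac{\nu}{\nu+d}$ |
| $d/2\le\nu\le d$ | $\frac{6\nu}{10\nu+5d}$ | $\frac{3\nu}{5\nu+2d}$ |
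| $d\le\nu\le5d/2$ | $\frac{6\nu}{10\nu+5d}$ | $\frac{6\nu+3d}{10\nu+11d}$ |
| $\nu\ge5d/2$ | $\frac12$ | $\frac{6\nu+3d}{10\nu+11d}$ |
| SE | $\frac12$ | $\frac35$ |

Every entry exceeds the exponent $1/(3+p)$ that is optimal for independent noise on the improvements.

**Theorem 3.** *In the same model, for every $\varepsilon>0$ there are constants $B_0,C$ with the following property. For every $T$ and $B\ge B_0$, a single algorithm that does not know $V$ satisfies $\mathbb ER_T\le CT^{1+\varepsilon}\Delta_B$ for every budget $V\in[1,T]$ with $B\le\omega^{-2-p}$.*

**Remark.** The second agent helps for two different reasons. For $\nu>5d/2$ and for the SE kernel, measurement is cheap. A lone agent mainly loses by checking whether bad hyperparameters have become good, and a second agent can absorb that cost. For $d/4<\nu<5d/2$, the obstacle is a drift that is the same for all hyperparameters. It has no effect on which point is best, but it hides the evidence from a lone agent. A pair cancels it exactly.

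## 4 Related Work

**Population-based tuning.** The additive description of training comes from [1], which combines the Markov model of Bogunovic et al. [3] with batch selection [8]. Mandl and Kekkonen [4] recently sharpened the single-agent bounds in that model, and Takeno and Iwazaki [9] improved the analysis of parallel selection. These papers do not place the noise on the score, so their bounds concern a different experiment from ours.

**Variation budgets.** The closest results are the single-agent rates of Iwazaki and Takeno [5] and the lower bounds of Cai and Scarlett [6], both for independent noise on rewards. We use the function class of [5]. Restarting follows Besbes et al. [7]. Combining restarts with elimination and a random order of queries is due to [5].

**Other forms of feedback.** Two-point feedback [10] also cancels a common disturbance by subtraction, but there the individual function values are observed. In bandits with aggregated anonymous feedback [11], the learner sees sums of delayed random rewards, whose randomness accumulates. We know of no earlier minimax bounds for drifting rewards under the feedback of Section 2.

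**Techniques.** Our estimator adapts CountSketch [12]. Random linear measurements have long been used to approximate Sobolev functions [13]. Lemma 4 applies the maximal dissociated set argument of additive combinatorics [14] to obtain an integer analogue of a barycentric spanner [15]. The hidden bumps in the lower bounds follow [16], the hidden interval in Lemma 8 follows [17], and Theorem 3 uses Lepski's method [18].

## 5 Conclusion

With additive drifting rewards and noisy evaluations, a second agent can change the regret exponent, and a third cannot. Larger populations give the polynomial gains in (2). In the range $B\le\omega^{-2-p}$, copying weights improves none of the exponents.

These are worst-case statements about a model, and we report no experiments. As in [1], rewards do not depend on an agent's training history, which excludes short-horizon bias [21]. We also exclude independent randomness in each agent's true progress, which copying could exploit. Three questions remain open: removing $\varepsilon$, treating larger $B$, and adapting to $V$ with only two agents.

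# Appendix

## A Theoretical Results

We use two standard facts about the Matérn case. Put $s=\nu+d/2$.

First, the RKHS is the Sobolev space $H^s(\mathcal D)$, with an equivalent norm (see [19]).

Second, the Bramble–Hilbert lemma, including its fractional form [20], combines with Sobolev embedding and scaling to give the following. For every cube $Q\subset\mathcal D$ of side $h$, there is a polynomial $\pi_Q$ of degree less than $s$ with
$$\|f-\pi_Q\|_{L^\infty(Q)}\le Ch^\nu|f|_{H^s(Q)}.\tag{3}$$
The squared seminorm is an integral of a nonnegative function over $Q$ or $Q\times Q$. Hence $\sum_Q|f|^2_{H^s(Q)}\le C$ for disjoint cubes and $f\in\mathcal H_1$.

### A.1 Estimation

In this subsection the kernel is Matérn.

**Lemma 4.** *Partition $\mathcal D$ into cubes of side $h=1/M$, where $M\ge2$ is an integer, and let $A\subset\mathcal D$ be finite. There are a set $Z\subset A$, with at most $C\log M$ points in each cube, and an operator*
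$$\Lambda f(x)=\sum_{z\in Z\cap Q}\lambda_z(x)f(z)\qquad(x\in A\cap Q),$$
*with $\lambda_z(x)\in\{0,\pm1\}$ and $\sum_z\lambda_z(x)=1$, such that every $f\in\mathcal H_1$ satisfies*
$$\sum_Q\max_{A\cap Q}|f-\Lambda f|^2\le Ch^{2\nu}\log^2M .$$

*Proof.* Fix a cube $Q$ that meets $A$. Let $\Phi(x)\in[0,1]^D$ list the monomials of degree less than $s$, in coordinates that map $Q$ to the unit cube. Call $Z_Q\subset A\cap Q$ *dissociated* if
$$\Big\|\sum_{z\in Z_Q} u_z\Phi(z)\Big\|_\infty>h^s\quad\text{for all nonzero }u\in\{0,\pm1\}^{Z_Q}.$$
The subset sums of such a set lie in $[0,|Z_Q|]^D$ and are more than $h^s$ apart. Thus $2^{|Z_Q|}\le(1+|Z_Q|h^{-s})^D$, which gives $|Z_Q|\le C\log M$.

Take $Z_Q$ maximal. If $x\in(A\cap Q)\setminus Z_Q$, then adding $x$ creates a violating vector $u$, necessarily with $u_x\neq0$. So there are $\lambda_z(x)\in\{0,\pm1\}$ with
$$\Big\|\Phi(x)-\sum_z\lambda_z(x)\Phi(z)\Big\|_\infty\le h^s<1 .$$
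For $x\in Z_Q$, take $\lambda_z(x)=1\{z=x\}$. The constant monomial and integrality give $\sum_z\lambda_z(x)=1$.

The polynomial $\pi_Q$ is bounded by $C$ on $Q$, so its coefficients in the local coordinates are bounded by $C$. By (3),
$$\max_{A\cap Q}|f-\Lambda f|\le C(\log M)\,h^\nu|f|_{H^s(Q)}+Ch^s .$$
Square and sum over the at most $h^{-d}$ cubes, using $2s-d=2\nu$. ∎

A *stencil of length $\ell$* is a functional $c(f)=\sum_{a=1}^\ell(f(x_a)-f(x'_a))$ with all points in $A$.

**Lemma 5.** *Let $N$ be a power of two. Let $c_1,\dots,c_N$ be stencils of length $\ell$ with $\sum_ic_i(f)^2\le\mathcal E$ on $\mathcal H_1$. Put $m_0=B$ if $B\ge2$, and $m_0=\sqrt N$ if $B=1$. Let $m$ be the smallest power of two with*
$$m\ge\min\{N,\max\{m_0,\mathcal E/\eta^2\}\}.$$
*There is a procedure that plays only in $A$, never copies, and lasts at most*
$$C\ell\Big[1+\frac NB+\frac{(N^2m)^{1/3}}{B\eta^{2/3}}+\Big(\frac N{B\eta^2}\Big)^{1/3}\Big]\tag{4}$$
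*rounds. Its estimates satisfy $\mathbb E|\hat c_i-c_i(f_t)|\le C\ell(\eta+v(I))$ for every $i$, every interval $I$ containing the run, and every $t\in I$.*

*Proof.* Write $v=v(I)$ and fix $z_0\in A$. Idle agents play $z_0$. We first treat $B\ge2$.

**Design.** Form $B'$ pairs, where $B'$ is the largest power of two not exceeding $B/2$. Put
$$P=N/m,\qquad r=\max\{1,B'/m\},\qquad n=\lceil(\eta^2Pr)^{-1/3}\rceil,\qquad L=\ell nP.$$
Use a uniformly random permutation to place the stencils in $m$ buckets of $P$ slots each. Give the stencils independent uniform signs $\chi_i$. A pair measures a bucket in three stages of $L$ rounds.

1. Both agents play $z_0$.
2. They go through the slots in order, playing each stencil $n$ times. The first agent plays the points $x_a$ and the second plays the points $x'_a$. They exchange these roles if $\chi_i=-1$.
3. Both agents play $z_0$.

The *reading* is the average difference of their evaluations in stage 3, minus that in stage 1, divided by $n$. Each bucket is measured by $r$ pairs simultaneously, and their readings are averaged. The buckets follow a fixed timetable. Let $\hat c_i$ be $\chi_i$ times the reading of the bucket containing $c_i$.

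If $m\ge B'$, this takes $3\ell nN/B'$ rounds. Otherwise $m=N$ and $P=1$, and it takes $3\ell n$ rounds. Both durations are bounded by (4).

**Noise and drift.** The true score difference is constant in stages 1 and 3. The noise in the averaged reading has variance $4\sigma^2/(Ln^2r)\le4\sigma^2\eta^2$.

In each play of a stencil, replace the $\ell$ reward functions by the first of them. These plays occupy disjoint intervals, so the reading changes by at most $2\ell v$. The noiseless reading then becomes
$$\sum_{j\text{ in the bucket}}\chi_j\,c_j(\bar f_{u(j)}).$$
Here $u(j)$ is the slot of $c_j$, and $\bar f_u$ is the average of the reward functions at the $n$ starting times of slot $u$. The function $\bar f_u$ lies in $\mathcal H_1$ and depends on neither the permutation nor the signs. Moreover $|c_i(\bar f_{u(i)})-c_i(f_t)|\le2\ell v$.

**Other stencils in the bucket.** There are none if $P=1$. Otherwise $m\ge\mathcal E/\eta^2$. Given $u(i)$, each other slot holds a uniformly random stencil $c_j$ with $j\ne i$. The signs are independent, so the contribution of these stencils has second moment
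$$\sum_{u\ne u(i)\text{ in the bucket}}\ \frac1{N-1}\sum_{j\ne i}c_j(\bar f_u)^2\le\frac{P-1}{N-1}\,\mathcal E\le\frac{\mathcal E}m\le\eta^2 .$$
This proves the lemma for $B\ge2$.

**One agent.** Take $B'=1$. For each bucket, the agent performs the first agent's $3L$ rounds and then the second agent's $3L$ rounds. This doubles the duration and leaves the noise variance unchanged.

For either role, the stage 3 average score minus the stage 1 average score is a sum of at most $3L$ rewards, with weights in $[0,1]$. Delaying the second role therefore changes the reading by at most $3Lv'/n=3\ell Pv'$, where $v'$ is the variation during that bucket's $6L$ rounds.

The bucket of $c_i$ is uniform among $m$ buckets, which occupy disjoint intervals. So $\mathbb Ev'\le v/m$. Since $m\ge\sqrt N$, we have $P\le m$, and the additional expected error is at most $3\ell v$. ∎

**Proof of Lemma 1.** Fix a small $\varepsilon'>0$ and let $\rho=\lceil2\Delta^{-\varepsilon'}\rceil$. Let $J\ge1$ be the least integer with $\rho^{-J\nu}\le\eta$. Then $J\le1+1/(\nu\varepsilon')$.

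For $1\le j\le J$, apply Lemma 4 with $M=\rho^j$ and nested partitions to obtain $Z_j$ and $\Lambda_j$. Let $\ell\le C\log(2/\Delta)$ be an integer that bounds all the quantities $C\log M$. Fix $z_0\in A$ and put $Z_0=\{z_0\}$ and $\Lambda_0f=f(z_0)$. Define
$$c_{j,z}(f)=f(z)-\Lambda_{j-1}f(z)\qquad(z\in Z_j).$$
The coefficients sum to zero, so after padding this is a stencil of length $\ell$.

Put $K_j=\rho^{jd}\le\rho^d\eta^{-p}$. Level $j$ has at most $\ell K_j$ stencils, and at most $\ell\rho^d$ of them belong to each cube of level $j-1$. By Lemma 4, or by $|c_{1,z}(f)|\le2$ when $j=1$,
$$\sum_{z\in Z_j}c_{j,z}(f)^2\le C\ell^3\rho^{d+2\nu}K_j^{-2/p}=:\mathcal E_j .$$

**Accuracy.** Pad each level with zero stencils to a power of two. Run Lemma 5 on it $C\log(2/\Delta)$ times independently, and take medians. Let $f$ be the reward function at the start of the whole run, and let $v$ be the variation during the run. The number of stencils is polynomial in $2/\Delta$. Markov's inequality, Hoeffding's inequality and a union bound show that, with probability at least $1-\Delta$, all medians satisfy
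$$|\hat c_{j,z}-c_{j,z}(f)|\le C\ell(\eta+v).$$

Set $\hat f_0(z_0)=0$, then $\hat f_j(z)=\hat c_{j,z}+\Lambda_{j-1}\hat f_{j-1}(z)$ on $Z_j$, and finally $\hat f=\Lambda_J\hat f_J$. The operators preserve constants, so the errors $e_j=\max_{Z_j}|\hat f_j-f+f(z_0)|$ satisfy
$$e_j\le\ell e_{j-1}+C\ell(\eta+v).$$
Also $|f-\Lambda_Jf|\le C\ell\eta$ on $A$. Hence $\operatorname{osc}_A(\hat f-f)\le C\ell^{J+1}(\eta+v)$. Replacing $f$ by $f_t$ adds at most $2v(I)$. Since $J$ is bounded, $\ell^{J+1}\le C\Delta^{-\varepsilon}$.

**Duration.** Let $\lesssim$ hide constants and powers of $\ell\rho$ whose exponents depend only on $\nu$ and $d$. At level $j$ we have $N\lesssim K_j\lesssim\eta^{-p}$, and
$$N^2m\lesssim\eta^{-2p}m_0+\min\{K_j^3,\ K_j^{2-2/p}\eta^{-2}\}.$$
If $p\ge1$, the minimum is $\lesssim\eta^{-2p}$. If $p<1$, its first entry increases with $K_j$ and its second decreases. They agree at $K_j=\eta^{-2p/(p+2)}$, so the minimum is at most $\eta^{-6p/(p+2)}$.

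Substitute into (4), with $m_0=B$ for $B\ge2$ and $m_0\lesssim\eta^{-p/2}$ for $B=1$. The result is $\lesssim1+w_B(\eta)$. For small enough $\varepsilon'$, the hidden factors and the number of runs multiply to at most $C\Delta^{-\varepsilon}$. ∎

### A.2 Convergence Analysis

**Proof of the upper bound in Theorem 2.** Suppose first that the kernel is Matérn. Apply Lemma 1 with $\varepsilon/3$.

**Reserve mode.** Here $w_{B-1}\le2w_B$. This is immediate for $B\ge3$. For $B=2$ and $p\le2/5$, it holds because the last entry of $w_1$ is the largest. Since $w_B(\Delta)=\Delta/\omega\ge1$, we get $H\le C\kappa\Delta/\omega$.

The first block costs at most $2H\le2HV$. In a later block, let $I$ be its union with the preceding block. By Lemma 1, agent 1 has expected regret at most $C\kappa(\Delta+v(I))$ in each round. This includes the grid error and the failure event. Each change of reward function belongs to at most two such intervals, so
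$$\mathbb ER_T\le C\kappa(T\Delta+HV)\le C\kappa^2T\Delta .$$

**Elimination mode.** By (1) and (2), there is $a\ge1$ such that $w_B(\eta)\le\eta^{-a}$ and $\Delta$ is within a constant factor of $\omega^{1/(1+a)}$. Therefore
$$\eta\,(1+w_B(\eta))\le2\Delta^{1-a}\le CH\Delta\qquad(\Delta\le\eta\le1).\tag{5}$$

Consider a block with variation $v$ and first reward function $f$. Define the gap of $x$ to be $\max_{A_0}f-f(x)$. Except with probability $C\Delta\log(2/\Delta)$, all completed calls to Estimate succeed.

On that event, as long as $\eta_i\ge v$, the best grid point survives phase $i$ and every point of $A_{i+1}$ has gap at most $4\kappa\eta_i$. Later sets are subsets of these, and all gaps are at most 2. So, for every $i$, the points of $A_i$ have gap at most $C\kappa(\eta_i+v)$.

The instantaneous regret exceeds the gap by at most $\Delta+2v$. By (5) and the duration bound, the expected regret of the block is at most
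$$C\kappa^2\log(2/\Delta)\,H\Delta+C\kappa Hv .$$
Since $V\ge1$, we have $H\le T$. Also $HV\le2T\Delta$. Summing over blocks gives
$$\mathbb ER_T\le C\kappa^2\log(2/\Delta)\,T\Delta\le CT\Delta^{1-\varepsilon}.$$

**SE kernel.** Its spectral density is at most a constant times that of any given Matérn kernel. Its unit ball therefore lies in a constant multiple of the Matérn ball, and the result above applies after rescaling the rewards and $\sigma$. Each entry of (2) is its value at $p=0$ raised to a power that tends to 1 as $p\to0$. Taking $p$ small completes the proof. ∎

**Proof of Theorem 3.** Since $\Delta_B\ge1/T$, the SE case follows from the Matérn case as above.

Fix an integer $q\ge3/\varepsilon$ and let $B_0=2q+3$. Reserve agent 1, and form $q+1$ groups of $B''=\lfloor(B-1)/(q+1)\rfloor\ge2$ agents. Use Lemma 1 with $\Delta=1/T$ and $\kappa=CT^{1/q}$, on a grid $A_0$ of accuracy $1/T$. For $0\le i\le q$, group $i$ repeatedly runs Estimate with $\eta_i=T^{-i/q}$, in blocks of length $H_i=\lceil\kappa(1+w_{B''}(\eta_i))\rceil$.

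In round $t$, let $\hat f_i$ be the estimate from the last completed block of group $i$, if there is one. Agent 1 maximizes $\hat f_i$ for the largest available $i$ such that
$$\operatorname{osc}_{A_0}(\hat f_i-\hat f_j)\le4\kappa\eta_j\quad\text{for all }j\le i.$$
It plays arbitrarily until an estimate is available, and it is returned at the end.

Let $i^*$ be the largest index with $\eta_{i^*}\ge\Delta_B$. Then $\eta_{i^*}\le T^{1/q}\Delta_B$ and $H:=H_{i^*}\le C\kappa\Delta_B/\omega$. For $t>H$, put $v_t=v([t-2H,t]\cap[1,T])$.

If $v_t\le1$, let $i_0$ be the largest $i\le i^*$ with $\eta_i\ge v_t$. With probability at least $1-(q+1)/T$, we have $\operatorname{osc}_{A_0}(\hat f_i-f_t)\le2\kappa\eta_i$ for all $i\le i_0$. Then $i_0$ passes the test, so the selected estimate has error at most
$$6\kappa\eta_{i_0}\le6\kappa T^{1/q}(\Delta_B+v_t).$$
If $v_t>1$, the right side bounds the instantaneous regret trivially. Finally, $\sum_tv_t\le2HV$, and the first $H$ rounds cost at most $2HV$. Hence $\mathbb ER_T\le CT^{1+3/q}\Delta_B$. ∎

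### A.3 Lower Bounds

Call a distribution on $(f_1,\dots,f_H)\in\mathcal H_1^H$ *$(u,r)$-hard* if both of the following hold.

- Almost surely, $\|f_1\|_\infty+v([1,H])+\|f_H\|_\infty\le uH$.
- For every algorithm with $B$ agents, the smallest regret among the $B$ lineages alive at time $H$ has expectation at least $rH$.

**Lemma 6.** *If an $(\omega,r)$-hard distribution with $H\le T$ exists, then $\mathcal R(T,V,B)\ge r/2$.*

*Proof.* Concatenate $\lfloor T/H\rfloor$ independent draws, called epochs, and pad with zero functions. The variation is at most $V$.

Condition on everything before an epoch. The initial scores are then constants. An algorithm started from zero scores can simulate the epoch by adding, to each evaluation, the initial score of that agent's ancestor. The returned lineage passes through one of the $B$ agents at the end of the epoch. Its expected regret within the epoch is therefore at least $rH$. ∎

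We will use one testing argument repeatedly. Let $U$ be a hidden random index. Let $P_U$ be the law of the transcript given $U$, including the algorithm's random seed. Let $P_0$ be a reference law that does not depend on $U$. Suppose that a law $P'_U$ coincides with $P_U$ on an event $G_U$. Pinsker's and Jensen's inequalities give
$$\mathbb E_UP_0(G_U)\ge0.8\ \text{ and }\ \mathbb E_U\mathrm{KL}(P_0\|P'_U)\le0.02\quad\Longrightarrow\quad\mathbb E_UP_U(G_U)\ge0.7 .\tag{6}$$

**Lemma 7.** *Let $S=\lceil8\log(10B)\rceil$. Suppose that $\delta\le c$, and that $W$ is an integer with $1\le W\le c\,w_B(\delta)/\log^3(2B/\delta)$. Then there is a $(4\delta/W,\,c\delta)$-hard distribution with $H=SW$.*

*Proof.* Split the rounds into $S$ blocks of length $W$. Cases (a)–(c) cover all entries of (1) for Matérn kernels, and case (d) covers the SE kernel.

For Matérn kernels, divide $\mathcal D$ into $K=M^d\ge4$ equal cells. Let $\phi_1,\dots,\phi_K$ be rescaled copies of a smooth nonnegative bump of height 1, supported inside the respective cells. Then
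$$\Big\|\sum_i\theta_i\phi_i\Big\|_k\le C_0K^{1/p}\|\theta\|_2 .\tag{7}$$
Indeed, at each integer Sobolev order $j$, scaling and disjoint supports give the bound $CM^{j-d/2}\|\theta\|_2$. Interpolation gives order $s$.

Let $U_1,\dots,U_S$ be independent uniform cells. The reward in block $j$ is $\delta\phi_{U_j}$, plus a background independent of $U$. Under $P_0$, only the background is present. A *hit* is a play in the current cell $U_j$. Put $\bar n=BH/K$. Let $G_U$ be the event that there are at most $10\bar n$ hits in total, and that each final lineage has at most $H/2$ hits.

Under $P_0$, the transcript is independent of $U$. The first requirement fails with probability at most $0.1$, by Markov's inequality. Given the transcript, a lineage's fractions of hits in the $S$ blocks are independent and have mean at most $1/4$. By Hoeffding's inequality, the second requirement fails with probability at most $Be^{-S/8}\le0.1$. Thus $\mathbb E_UP_0(G_U)\ge0.8$.

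**(a) No background.** Take $K$ to be the largest $d$-th power with $C_0K^{1/p}\delta\le1/2$, so that $K\asymp\delta^{-p}$. Under $P'_U$, only the first $\lfloor10\bar n\rfloor$ hits earn the bump's reward, ordered by round and then by agent. This law coincides with $P_U$ on $G_U$.

Let $N_{t,b}$ be the number of hits in the lineage of agent $b$ at time $t$. Its score under $P_U'$ is at most $\delta\min\{N_{t,b},10\bar n\}$, and $\mathbb E_U\mathbb E_0N_{t,b}\le H/K$. By the chain rule,
$$\mathbb E_U\mathrm{KL}(P_0\|P'_U)\le\frac{\delta^2}{2\sigma^2}\,BH\cdot\frac HK\min\{10\bar n,H\}\le C\delta^2H^3\min\Big\{\frac{B^2}{K^2},\frac BK\Big\}.$$
The divergence is zero if $10\bar n<1$. So (6) applies whenever
$$H\le c\max\Big\{\frac KB,\ \Big(\frac K{B\delta}\Big)^{2/3},\ \Big(\frac K{B\delta^2}\Big)^{1/3}\Big\}.$$
On $G_U$, every lineage has regret at least $\delta H/2$. This covers the first entry of $w_1$, and the first, second and fourth entries of $w_B$ for $B\ge2$.

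**(b) A spatially rough background.** Take $K$ to be the largest $d$-th power with $2C_0K^{1/p+1/2}\delta\le1$, so that $K\asymp\delta^{-2p/(p+2)}$. The background in block $j$ is $\sum_i\theta_{j,i}\phi_i$, with independent coefficients
$$\theta_{j,i}\sim\mathcal N(0,\gamma^2),\qquad\gamma=\frac{\delta}{4\sqrt{2\log(20SK)}}.$$
Take $P'_U=P_U$. The vector of evaluations is $Y=X(\theta+\mu)+\xi$, where $\mu=\delta\sum_je_{j,U_j}$. The row of $X$ indexed by $(t,b)$ adds up the bump values along that agent's lineage. Each round adds a vector of norm at most 1.

Put $\Sigma=\sigma^2I+\gamma^2XX^\top$ and $\Gamma=X^\top\Sigma^{-1}X$. The matrix $X$ is determined by the transcript. Integrating out $\theta$ at a fixed transcript gives
$$\log\frac{dP_0}{dP_U}=\tfrac12\mu^\top\Gamma\mu-\mu^\top X^\top\Sigma^{-1}Y.$$
Now $X^\top\Sigma^{-1}Y=\gamma^{-2}\mathbb E_0[\theta\mid\text{transcript}]$, which has mean zero under $P_0$. Applying Cauchy–Schwarz to the $S$ terms of $\mu$, we obtain
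$$\mathbb E_U\mathrm{KL}(P_0\|P_U)\le\frac{S\delta^2}{2K}\,\mathbb E_0\operatorname{tr}\Gamma .$$

Let $L=\lceil\gamma^{-2/3}\rceil$. Form $X_0$ by replacing each row of $X$ with the row of its ancestor at the latest time divisible by $L$, using the zero row for time 0. Whatever the pattern of copying,
$$\operatorname{rank}X_0\le BH/L,\qquad\|X-X_0\|_F^2\le BHL^2 .$$
A singular value $\lambda$ of $X$ contributes $\lambda^2/(\sigma^2+\gamma^2\lambda^2)\le\min\{\gamma^{-2},\lambda^2/\sigma^2\}$ to $\operatorname{tr}\Gamma$. The Eckart–Young theorem therefore gives
$$\operatorname{tr}\Gamma\le\frac{BH}{L\gamma^2}+\frac{BHL^2}{\sigma^2}\le CBH\gamma^{-4/3}.$$
So (6) applies whenever $H\le cK\delta^{-2/3}/(BS\log(SK))$.

Finally, condition the prior on $\|\theta\|_\infty\le\delta/4$, which has probability at least $0.9$. The rewards then lie in $\mathcal H_1$ by (7), and $G_U$ still has probability at least $0.6$. Every play that is not a hit loses at least $\delta/2$. This covers the third entry of $w_B$ for every $B\ge1$.

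**(c) A drifting background, for $B=1$.** Take $K$ and the truncation of hits from (a). Let $m=\lfloor c_1\sqrt K\rfloor$ for a small constant $c_1$. For small $\delta$, we have $m\ge1$.

Cut the $H$ rounds into at most $m$ segments of length $\tau=\lceil H/m\rceil$, the last possibly shorter. In segment $i$, the background is the constant function $\zeta_i$. The $\zeta_i\sim\mathcal N(0,\gamma^2)$ are independent, with $\gamma=\delta/(10m)$.

Let $y_i$ be the truncated bump reward collected in segment $i$, with $y_0=0$. It is determined by $U$ and the plays, and $\sum_iy_i\le10\delta H/K$. Under $P'_U$, define
$$\zeta'_i=\zeta_i+y_{i-1}/\tau .$$
Given the past, $\zeta_i'$ is Gaussian with mean $y_{i-1}/\tau$ and variance $\gamma^2$. In the $a$-th round of segment $i$, the score equals
$$\tau\sum_{j<i}\zeta'_j+a\zeta'_i+\Big[(1-a/\tau)\,y_{i-1}+\text{bump reward so far in segment }i\Big].$$
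The bracket lies in $[0,y_{i-1}+y_i]$.

Compare the joint law of $\zeta$ and the transcript under $P_0$ with the joint law of $\zeta'$ and the transcript under $P'_U$. The chain rule and data processing give
$$\mathrm{KL}(P_0\|P'_U)\le\mathbb E_0\sum_i\Big[\frac{y_{i-1}^2}{2\tau^2\gamma^2}+\frac{\tau(y_{i-1}+y_i)^2}{2\sigma^2}\Big]\le C\frac{m^4}{K^2}+C\frac{\delta^2H^2}{K^2}\Big(1+\frac Hm\Big).$$
Choose $c_1$ so that the first term is at most $0.01$. The second is at most $0.01$ when $H\le c\,\delta^{-2/3}K^{5/6}$. So (6) applies.

Condition the prior on $\sum_i|\zeta_i|\le\delta$, which has probability at least $0.9$ by Markov's inequality. Constants belong to $H^s(\mathcal D)$, so the rewards lie in $\mathcal H_1$ for small $\delta$. The background does not affect regret. Hence the regret is at least $\delta H/2$ with probability at least $0.6$. This covers the second entry of $w_1$.

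**(d) The SE kernel.** Here $w_B(\delta)=(B\delta^2)^{-1/3}$. Let $\psi=(k(\cdot,\mathbf 0)-k(\cdot,\mathbf 1))/2\in\mathcal H_1$. By symmetry, $\max\psi=-\min\psi=:\psi_0>0$. The reward in block $j$ is $U_j\delta\psi$, where the $U_j$ are independent uniform signs. Under $P_0$ it is zero.

Let $G_U$ be the event that, for the rewards specified by $U$, every final lineage earns at most $\delta\psi_0H/2$. Hoeffding's inequality gives $\mathbb E_UP_0(G_U)\ge1-Be^{-S/8}\ge0.9$. Also
$$\mathrm{KL}(P_0\|P_U)\le BH(\delta H)^2/(2\sigma^2).$$
So (6) applies when $H\le c\,w_B(\delta)$. On $G_U$, every lineage has regret at least $\delta\psi_0H/2$.

In all four cases, the variation including the two endpoints is at most $4\delta S=(4\delta/W)H$. The assumption on $W$ implies the bound on $H$ required by the case that covers the largest entry of $w_B(\delta)$. ∎

**Lemma 8.** *For either kernel and every integer $q\ge1$, we have $\mathcal R(T,V,1)\ge c_q\,\omega^{(1+1/q)/2}$.*

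*Proof.* Constants in this proof may depend on $q$. Let $g_0(x)=\exp(-\|x\|^2/(2l^2))$, where $l$ is the length scale of the kernel. Every polynomial multiple of $g_0$ belongs to the RKHS. In the Matérn case it is smooth. In the SE case it is a combination of derivatives of $k(\cdot,z)$ at $z=0$. Put
$$f=\beta g_0,\qquad\psi(x)=2\beta\,x_1^{2q}\,g_0(x)/g_0(e_1),$$
where the constant $\beta>0$ is chosen so that $\|f\|_k+\|\psi\|_k\le1/8$. Then $\max f=\beta$ and $\max(f+\psi)\ge2\beta$. The gap $g=\beta-f$ satisfies $g(x)\ge c\|x\|^2$, so $0\le\psi\le Cg^q$.

Let $n=\lfloor\omega^{-1/2}\rfloor$ and $H=n^2\le T$. Split the rounds into $n$ blocks of length $n$. With probability $1/2$, the reward is always $f$, and the transcript has law $P_0$. Otherwise, $\psi$ is added during one uniformly chosen block $U$. The variation including endpoints is at most $1/4\le\omega H$.

Put $\theta=c_2n^{-1/q}$ for a small constant $c_2$. If the expected regret under $P_0$ is at least $\theta n/5$, then the expected regret under the prior is at least $\theta n/10$.

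Otherwise, let $G_U$ be the event that the gaps $g(x_t)$ in block $U$ sum to at most $\theta$. Markov's inequality gives $\mathbb E_UP_0(G_U)\ge0.8$. Under $P'_U$, pay $\psi$ only while the running sum of gaps in block $U$, including the current round, is at most $\theta$. The total paid is at most $C\theta^q$, so
$$\mathrm{KL}(P_0\|P'_U)\le CH\theta^{2q}\le0.02$$
for small $c_2$. By (6), $\mathbb E_UP_U(G_U)\ge0.7$. On $G_U$, the regret is at least $\beta n-C\theta^q\ge\beta n/2$.

In both cases the expected regret is at least $c\theta n$. The prior is therefore $(\omega,\,cn^{-1-1/q})$-hard, and Lemma 6 applies. ∎

**Proof of the lower bound in Theorem 2.** Write $\Delta=\bar\Delta_B$. From (1), we have $\Delta\le B^{-1/(5+p)}$ and $\Delta\le\omega^{c}$. There is also $a_0>0$, depending only on $p$, such that
$$w_B(\delta)\ge(\Delta/\delta)^{a_0}w_B(\Delta)\qquad(\delta\le\Delta).$$

Suppose that $\Delta$ is below a sufficiently small constant. Take $\delta=\Delta^{1+\varepsilon}$ and $W=\lceil4\delta/\omega\rceil$. Since $\Delta\ge\omega$,
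$$W\le\frac{5\Delta}\omega=5w_B(\Delta)\le5\Delta^{\varepsilon a_0}w_B(\delta)\le\frac{c\,w_B(\delta)}{\log^3(2B/\delta)} .$$
Moreover $SW\le5S\Delta T/V\le T$, because $S\le C\log(1/\Delta)$. Lemmas 7 and 6 give $\mathcal R\ge c\Delta^{1+\varepsilon}$.

If $\Delta$ exceeds that constant, then $B\le C$ and $\omega\ge c$. Take $H=1$ and $f_1=(\omega/2)k(\cdot,z)$, with $z$ uniform in $\mathcal D$. With probability at least $1/2$, all $B$ plays are at distance at least $c$ from $z$. Lemma 6 then gives $\mathcal R\ge c$.

This proves the bound for $B\ge2$. For $B=1$, combine it with Lemma 8, taking $q\ge1/\varepsilon$. ∎

**Independent noise, for comparison.** Suppose instead that the algorithm observes $f_t(x_t^b)+\xi_t^b$, as in [1]. In cases (a) and (d), the averaged divergence is then at most $CBH\delta^{2+p}$. For fixed $B$, the argument above applies with $w_B(\delta)$ replaced by $\delta^{-2-p}$. It gives regret per round at least $c_B\,\omega^{(1+\varepsilon)/(3+p)}$. One agent already attains $\omega^{1/(3+p)}$ up to logarithmic factors in $T$ [5]. So under that feedback, no fixed population improves the exponent.
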